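# THE LIMITS OF TESTING INTERVAL QUANTILE INDEPENDENCE WITHIN STRATA

Claude

*Autonomous unpublished manuscript*

Zhu, Zhang and Xu (2018) proposed an index of dependence over a product set of quantile levels, and asked how to use it in the presence of a covariate. In this article we determine how well the index can be tested when $n$ pairs are observed in each of $K$ strata, whose laws have continuous margins and are otherwise arbitrary. Each set of levels is an interval or a finite set, and the overall weight in the index is bounded above and below. For every $K$ and all large $n$, we find the smallest detectable average index up to constant factors and construct a rank test that attains it. The pooled rate $1/(n\sqrt K)$ holds for every $K$ when the levels fill the unit square. For any other pair of intervals it holds exactly when $K=O(n\log^9n)$, and if either set is finite it holds only for bounded $K$. As $K\to\infty$, the detectable index stops decreasing at order $n^{-6}$ for a strip of levels, $n^{-4}$ for a rectangle with an interior corner, and $n^{-2}$ when either set is finite. Explicit mixtures with indices of these orders cannot be distinguished from the null by any number of strata.

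*MSC subject classifications:* Primary 62G10, 62C20; secondary 62H20.

*Keywords and phrases:* copula, incidental parameters, minimax testing, quantile dependence, rank test.

## 1. Introduction

Suppose the pair $(Y_1,Y_2)$ has law $P$, continuous margins and copula $C_P$, and put $D_P(u,v)=C_P(u,v)-uv$. For sets of quantile levels $\mathcal I_1,\mathcal I_2\subseteq(0,1)$ carrying probability measures $\mu_1,\mu_2$, [15] introduced the index

$$
q(P)=\int_{\mathcal I_1}\int_{\mathcal I_2}\frac{D_P^2(u,v)}{u(1-u)v(1-v)}\,d\mu_2(v)\,d\mu_1(u).\tag{1.1}
$$

We call $q(P)=0$ interval quantile independence. Ordinary independence is the case $\mathcal I_1=\mathcal I_2=(0,1)$, and independence at one quantile level is the case $\mathcal I_1=\{\tau\}$, $\mathcal I_2=(0,1)$. With $n$ observations, the local power theory of [15] gives the same scale $1/n$ for every choice of levels. That paper ends by asking how to quantify such dependence in the presence of a high dimensional covariate.

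In this article we solve the testing side of that question for replicated designs. The covariate takes $K$ values, in a space of any dimension. At the $z$th value we observe $n$ independent pairs with law $P_z$. These strata are independent, and no relation among the laws $P_z$ is assumed. With $\bar q=K^{-1}\sum_zq(P_z)$, the problem is

$$
H_0:\bar q=0\qquad\text{versus}\qquad H_1:\bar q\ge\rho.\tag{1.2}
$$

One might expect pooling to lower the detectable index from $1/n$ to $1/(n\sqrt K)$. Under the weight condition of Section 2.1, we show that the correct order is

$$
r_{n,K}=\frac1{n\sqrt K}+b_{n,K},\tag{1.3}
$$

where $b_{n,K}$ is given below in terms of $L=\min\{n,\log(eK)\}$. A *proper* interval has length strictly between zero and one.

| Case | Sets of levels | $b_{n,K}$ | Order as $K\to\infty$ |
|---|---|---|---|
| Square | both are $(0,1)$ | $0$ | $0$ |
| Strip | $(0,1)$ and a proper interval | $n^{-3/2}L^{-9/2}$ | $n^{-6}$ |
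| Corner | two proper intervals | $n^{-3/2}L^{-9/2}+n^{-2}L^{-2}$ | $n^{-4}$ |
| Thin | at least one is finite | $n^{-1}L^{-1}$ | $n^{-2}$ |

All four shapes occur in [15]. Its two data analyses use strips, and its screening study uses the square, the rectangle $(0.05,0.95)^2$ and single levels. They are equally hard to test in one sample, but their limits across strata differ by powers of $n$.

The closest earlier work concerns full conditional independence. This is untestable for an unrestricted continuous covariate [12]. Optimal tests for discrete or binned covariates add up unbiased estimates of polynomials that vanish under the null [4, 10]. The recent scan of [7] pools local evidence over small strata, also with full conditional independence as its null. Our square case follows the principle of [4, 10], applied to the functional of [2], and is included for comparison. In the other cases the unknown quantiles act as incidental parameters [11]. We know of no earlier minimax rate for these cases.

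Our methods have several sources. Moment matching and unbiased estimation of polynomials come from [3, 9], and choosing the polynomial with a pilot sample follows [3, 5, 14]. The scale $(nL)^{-1/2}$ is known from the estimation of binomial mixtures [13]. The one-sided prior that we use for strips is due to [6]. It was used in [1] to place the separation rate for a Gaussian orthant between $(K/n)^{1/2}(\log K)^{-3/2}$ and $(K/n)^{1/2}$. The new steps here are a family of laws that slides dependence across the set of levels, a staircase construction at corners, and nonnegative polynomial weights that match every lower bound without a logarithmic gap.

Section 2 states the minimax theorem. Section 3 treats identification from clustered data, including the transition from a single level to an interval. Section 4 discusses what remains open. The proofs are in the Appendices.

## 2. Interval Quantile Independence within Strata

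### 2.1. Some notation

Let $S$ be the closure of $\mathcal I_1\times\mathcal I_2$. Put $d\nu_k(\tau)=d\mu_k(\tau)/\{\tau(1-\tau)\}$ and $\nu=\nu_1\otimes\nu_2$, so that $q(P)=\int D_P^2\,d\nu$.

**Condition (W).** For each $k$, either $\mathcal I_k$ is a nonempty finite set and $\mu_k$ charges each of its points, or $\mathcal I_k$ is an interval of positive length on which $\nu_k$ has a density bounded away from zero and infinity.

The default measures of [15], which are uniform, satisfy (W) on finite sets and on intervals with both endpoints in $(0,1)$. On an interval reaching $0$ or $1$, the choice $d\mu_k\propto\tau(1-\tau)\,d\tau$ satisfies (W), but the uniform measure does not. Our lower bounds still hold for the uniform measure, since it gives the same null and, up to a constant, a larger index. We claim the upper bounds only under (W).

Clearly $q(P)=0$ if and only if $D_P$ vanishes on $S$. If $\mathcal I_2$ is an interval reaching $0$ or $1$, this says that $\partial_vC_P(u,v)=u$ for $u\in\mathcal I_1$ and almost every $v\in\mathcal I_2$. That is the conditional quantile formulation in [15] when those quantiles are unique. For an interior interval $\mathcal I_2$, their formulation only makes $D_P$ constant in $v$ on $S$. We always test $q=0$.

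We write $\|\cdot\|$ for the maximum norm and $\Lambda=\log(eK)$. The partial derivatives of a copula lie in $[0,1]$, so

$$
|D_P(s)-D_P(s')|\le2\|s-s'\|.\tag{2.1}
$$

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $K$ or the laws $P_z$. Define

$$
\mathcal R(\rho)=\inf_\phi\Big\{\sup_{\bar q=0}E\phi+\sup_{\bar q\ge\rho}E(1-\phi)\Big\},
$$

where $\phi$ ranges over all tests and the $P_z$ over all laws with continuous margins.

### 2.2. The rationale

We first explain the exponents informally. Moving marginal probability $t$ from one side of a region to the other shifts the quantile levels of that region by $t$. Suppose $t$ varies between strata over a window of width $W\asymp(L/n)^{1/2}$. The data then reveal only about $L$ moments of its distribution. These moments resolve distances $h\asymp W/L$ inside its support, and the much smaller distance $\eta\asymp W/L^2$ at an end of its support.

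At a single level, null and nonnull shifts can alternate with spacing $h$. This hides an index of order $h^2$.

In a strip, the null shifts lie on one side of a threshold. Hidden dependence can enter the strip only to depth $\eta$, and by (2.1) it has height of order $\eta$ there. The index is of order $\eta^3$.

At a corner, one can shift the two margins in opposite directions. The corner then slides along a staircase, and null and nonnull shifts alternate again. Dependence of height $h$ hides in a square of side $h$, giving an index of order $h^4$.

### 2.3. Minimax rates

**Theorem 1.** *Assume (W) and fix $\alpha\in(0,1/2)$. There are constants $c,C,n_0$, depending only on $\alpha$ and $(\mathcal I_k,\mu_k)_{k=1,2}$, such that for all $n\ge n_0$ and $K\ge1$,*

$$
\mathcal R(c\,r_{n,K})\ge1-\alpha\qquad\text{and}\qquad\mathcal R(C\,r_{n,K})\le\alpha.
$$

*The upper bound is attained by a test that uses only the ranks within strata.*

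The term $b_{n,K}$ is entirely due to the unknown margins. If they were known, the product of two independent sample covariances would estimate $D_P^2$ without bias at every pair of levels. Its $\nu$-integral has variance $O(q/n+n^{-2})$, which gives the pooled rate in all four cases.

Except for the term $n^{-2}L^{-2}$, our lower bounds use only joint densities between $1/4$ and $2$ on the unit square. In the square, strip and thin cases, restricting to such densities therefore leaves the rate unchanged.

**Corollary 1.** *Assume (W) and let $n\to\infty$ with $K=K_n$. The minimax rate is of order $1/(n\sqrt K)$*

1. *always, in the square case;*
2. *if and only if $K=O(n\log^9n)$, in the strip and corner cases;*
3. *if and only if $K=O(1)$, in the thin case.*

Corners become harder than strips when $\log K\gg n^{1/5}$, that is, when the strata are small and very numerous. We now turn to the limit of this regime.

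## 3. Application to Clustered Data

Suppose each cluster has an unobserved covariate $\mathbf x$, and its $n$ members are independent with law $P_{\mathbf x}$ given $\mathbf x$. Each $P_{\mathbf x}$ has continuous margins. If $\Pi$ is the distribution of $P_{\mathbf x}$, infinitely many clusters reveal exactly the law $M_n(\Pi)=\int P^{\otimes n}\,d\Pi(P)$. The largest average dependence that can remain invisible is

$$
\gamma_n=\sup\Big\{\int q\,d\Pi:\ M_n(\Pi)=M_n(\Pi_0)\text{ for some }\Pi_0\text{ with }\int q\,d\Pi_0=0\Big\}.
$$

**Theorem 2.** *Assume (W). For all large $n$, $\gamma_n=0$ in the square case, and*

$$
\gamma_n\asymp n^{-6}\ \text{(strip)},\qquad\gamma_n\asymp n^{-4}\ \text{(corner)},\qquad\gamma_n\asymp n^{-2}\ \text{(thin)}.
$$

*The lower bounds are attained by finite mixtures of laws with positive densities on the unit square.*

Intervals of levels were proposed in [15] to connect quantile independence with full independence. The next result shows how the exponent moves from $2$ to $6$ as a single level widens.

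**Theorem 3.** *Fix $\tau\in(0,1)$, and let $\mathcal I_2=(0,1)$ with $\mu_2$ as in (W). Let $\mathcal I_1=[\tau-w,\tau+w]$ with $\mu_1$ uniform, or a point mass if $w=0$. There are $w_0>0$ and $n_0$ such that, uniformly in $0\le w\le w_0$ and $n\ge n_0$,*

$$
\gamma_n\asymp\frac1{n^2(1+nw)^4}.
$$

## 4. Concluding Remarks

Adjusting interval quantile dependence for a stratifying covariate has an unavoidable cost, which is determined by the shape of the set of levels. Our test shows that the lower bounds are sharp. Its constants are large, and we do not propose it for routine use.

Three questions remain. First, we have not determined the rate for the uniform measure on an interval reaching $0$ or $1$, where the overall weight is unbounded. Second, the corner construction uses densities as large as a multiple of $(nL)^{1/2}$, so a fixed bound on the density may improve that rate. Third, unequal stratum sizes and unreplicated covariates are outside our theorems.

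## APPENDIX A: PROOF OF THE LOWER BOUND IN THEOREM 1

Exchanging $Y_1$ and $Y_2$ transposes $D_P$, and replacing $Y_1$ by $1-Y_1$ turns it into $-D_P(1-u,v)$. We may therefore transpose or reflect $S$. Since $\mathcal R$ is nonincreasing, it suffices to treat each summand of $r_{n,K}$ separately.

### A.1. The pooled term

Under the null, let every $P_z$ be uniform on the unit square. Under the alternative, use the densities $1\pm\vartheta(1-2x)(1-2y)$ with independent fair signs. Then $D_{P_z}=\pm\vartheta u(1-u)v(1-v)$ and $\bar q\asymp\vartheta^2$. The chi-square divergence of this mixture from the null is

$$
\Big\{\tfrac12(1+\vartheta^2/9)^n+\tfrac12(1-\vartheta^2/9)^n\Big\}^K-1\le\exp(Kn^2\vartheta^4/162)-1.
$$

Taking $\vartheta^2=c/(n\sqrt K)$ with $c\le1/4$ small makes the total variation distance at most $\alpha$. Since $b_{n,K}\le2/n$, this also proves the whole lower bound when $K\le8\log(2/\alpha)$. We now assume that $K$ is larger.

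### A.2. Sliding the margins

Fix smooth functions $\Psi_1,\Psi_2$ on $[0,1]$ that vanish at both ends. Call $H(x,y)$ *admissible* if $\partial_x\partial_yH\ge-1/2$ almost everywhere and $H$ is a finite sum of products $a_1(x)a_2(y)$ of Lipschitz functions vanishing at $0$ and $1$. Put

$$
f_t(x,y)=\{1+t\Psi_1'(x)\}\{1+t\Psi_2'(y)\}+\partial_x\partial_yH(x,y).
$$

For real $t$ with $|t|\max_k\sup|\Psi_k'|\le1/8$, this is a density on the unit square, bounded below by $1/4$. Its law $P_t$ has margins $F_{k,t}(x)=x+t\Psi_k(x)$ and distribution function $F_{1,t}F_{2,t}+H$. Hence

$$
D_{P_t}\{F_{1,t}(x),F_{2,t}(y)\}=H(x,y).\tag{A.1}
$$

**Lemma 1.** *Let $c_0>0$ be small enough, depending only on $\Psi_1,\Psi_2$. Let $H$ be admissible, $1\le N\le2n$ and $W=c_0(N/n)^{1/2}$. If probability measures $\pi_0,\pi_1$ on $[-W,W]$ have equal moments up to order $N$, then the mixtures $\int P_t^{\otimes n}d\pi_i(t)$ are within $2^{-N}$ in total variation. They coincide if $N=2n$.*

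*Proof.* For complex $|\xi|\le1$ we have $\int f_\xi=1$ and $|f_\xi-f_0|\le C|\xi|$. Also $f_0\ge1/2$. Thus

$$
\Big(\int|f_\xi|\Big)^2\le\int\frac{|f_\xi|^2}{f_0}=1+\int\frac{|f_\xi-f_0|^2}{f_0}\le1+C|\xi|^2,
$$

with $C$ independent of $H$. Write $f_\xi^{\otimes n}=\sum_{j=0}^{2n}a_j\xi^j$. The last assertion follows from the degree of this polynomial. For small $c_0$, Cauchy's formula on $|\xi|=3W$ gives

$$
\int|a_j|\le(3W)^{-j}e^{CnW^2}\le(3W)^{-j}(3/2)^N.
$$

The total variation distance is therefore at most $\sum_{j>N}W^j\int|a_j|\le2^{-N}$. $\square$

Part (i) of the next lemma is the prior of [6], in the form used in [1]. Part (ii) is Chebyshev quadrature. We include the short proofs.

**Lemma 2.** *Let $N\ge1$, $W>0$, $\eta=W/(4N^2)$ and $h=W/(12N)$. For each of the following properties, there are finitely supported probability measures $\pi_0,\pi_1$ on $[-W,W]$ with that property and with equal moments up to order $N$.*

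(i) *$\pi_0$ is supported in $[0,W]$, $\pi_1$ is supported in $\{-\eta\}\cup[0,W]$, and $\pi_1\{-\eta\}\ge1/2$.*

(ii) *The support $E_0$ of $\pi_0$ contains $\pm W$. There is a finite set $E_1\subset[-W,W]$ with $\pi_1(E_1)\ge1/2$ whose points are at distance at least $2h$ from $E_0$ and from one another.*

*Proof.* (i) Let $x_j=W\{1-\cos(j\pi/N)\}/2$ for $0\le j\le N$. Lagrange interpolation gives $p(-\eta)=\sum_j\omega_jp(x_j)$ for polynomials of degree at most $N$, where $\omega_j$ has sign $(-1)^j$ and $\sum_j\omega_j=1$. Apply this to $p(x)=\mathsf T_N(1-2x/W)$, with $\mathsf T_N$ the Chebyshev polynomial. Since $1+1/(2N^2)\le\cosh(1/N)$,

$$
\sum_j|\omega_j|=\mathsf T_N\{1+1/(2N^2)\}\le\cosh1<2.
$$

The measures $\sum_j\omega_j^+\delta_{x_j}$ and $\delta_{-\eta}+\sum_j\omega_j^-\delta_{x_j}$ have equal moments and a common mass at most $2$. Normalize them.

(ii) Let $\pi_0$ and $\pi_1$ be the laws of $W\cos\Theta$, with $\Theta$ uniform on the even and the odd multiples of $\pi/(4N)$ modulo $2\pi$, respectively. Both grids average trigonometric polynomials of degree below $4N$ exactly, so the moments agree. Let $E_1$ consist of the points $W\cos\{j\pi/(4N)\}$ with $j$ odd and $N\le j\le3N$. There are at least $N$ of them, each of mass $1/(2N)$. The distance from each to a neighboring grid point is at least $2W\sin(\pi/8)\sin\{\pi/(8N)\}\ge2h$. $\square$

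### A.3. Three constructions

Take $N=\min\{2n,\lceil\log_2(2K/\alpha)\rceil\}\asymp L$, and take $W,h,\eta$ as in the lemmas. Then

$$
h\asymp(nL)^{-1/2},\qquad\eta\asymp n^{-1/2}L^{-3/2}.\tag{A.2}
$$

Say that a construction has *size* $\beta$ if $q(P_t)=0$ on the support of $\pi_0$ and $\pi_1\{t:q(P_t)\ge\beta\}\ge1/2$. Draw the shifts of the $K$ strata independently from $\pi_0$, or independently from $\pi_1$. By Lemma 1, the two laws of the data are within $\alpha/2$ in total variation. Under $\pi_1$, Hoeffding's inequality gives $\bar q\ge\beta/4$ with probability at least $1-e^{-K/8}\ge1-\alpha/2$. Hence $\mathcal R(\beta/4)\ge1-\alpha$.

It remains to find constructions of sizes $ch^2$, $c\eta^3$ and $ch^4$. Below, $\zeta>0$ is a small constant depending only on $S$, and $c_0$ is small enough that $2W\le\zeta$.

For the first two constructions, fix $\tau\in(0,1)$, let $\Psi_1=1$ on $[\tau-2\zeta,\tau+2\zeta]\subset(0,1)$, and let $\Psi_2=0$. If $a$ is 1-Lipschitz and supported in this interval, then $H=a(x)y(1-y)/2$ is admissible, $f_t\le2$, and (A.1) gives

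$$
D_{P_t}(u,v)=a(u-t)\,v(1-v)/2.\tag{A.3}
$$

*A single level.* Suppose $\mathcal I_1$ is finite. Choose $\tau\in\mathcal I_1$, with no other point of $\mathcal I_1$ within $2\zeta$, and use Lemma 2(ii). Define $a(\tau-t)=\operatorname{dist}(t,E_0)$ for $|t|\le W$, and $a=0$ elsewhere. This is 1-Lipschitz because $\pm W\in E_0$. By (A.3), $q(P_t)$ is a fixed positive multiple of $\operatorname{dist}^2(t,E_0)$. The size is $ch^2$.

*An edge.* Suppose both sets are intervals and $\mathcal I_1$ has right endpoint $\tau<1$. Use Lemma 2(i) and $a(x)=(\zeta-|x-\tau-\zeta|)_+$. By (A.3), $q(P_t)=0$ for $0\le t\le W$, whereas

$$
q(P_{-\eta})\gtrsim\int_{\tau-\eta}^{\tau}(u+\eta-\tau)^2\,du=\eta^3/3.
$$

The size is $c\eta^3$. This applies in both the strip and the corner case.

*A corner.* Suppose both intervals have right endpoints $\tau_1,\tau_2<1$. Let $\Psi_1=1$ within $2\zeta$ of $\tau_1$, let $\Psi_2=-1$ within $2\zeta$ of $\tau_2$, and use Lemma 2(ii). For $|e|\le W$, let $A_e$ equal $0$ outside $[e-2h,2\zeta]$, equal $1$ on $[e-h,\zeta]$, and be linear on the two remaining intervals. Set

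$$
H(x,y)=\frac{\zeta h}{4}\sum_{e\in E_1}A_{-e}(x-\tau_1)\,A_e(y-\tau_2).
$$

A product in this sum has a negative mixed derivative only where one factor rises and the other falls. That derivative is then $-1/(h\zeta)$. In each coordinate the rising intervals of different terms are disjoint, so at most two terms have a negative mixed derivative at any point. Thus $\partial_x\partial_yH\ge-1/2$, and $H$ is admissible.

The preimage of $S$ under $(F_{1,t},F_{2,t})$ lies in the quadrant $\{x-\tau_1\le-t,\ y-\tau_2\le t\}$. Let $t\in E_0$ and $e\in E_1$. If $t\ge e+2h$, the first factor of the term indexed by $e$ vanishes on this quadrant. Otherwise $t\le e-2h$, and the second factor vanishes. Hence $q(P_t)=0$.

If $t\in E_1$, both factors of the term $e=t$ equal one on the preimage of $[\tau_1-h,\tau_1]\times[\tau_2-h,\tau_2]$. All terms are nonnegative, so $D_{P_t}\ge\zeta h/4$ on this square, which lies in $S$. The size is $ch^4$. Together with (A.2), this proves the lower bound. $\square$

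## APPENDIX B: PROOF OF THE UPPER BOUND IN THEOREM 1

Write $r=r_{n,K}$ and $b=b_{n,K}$. The test rests on a statistic for one stratum.

**Proposition 1.** *Assume (W). For $n\ge n_0$ and each $K$, there is a function $T$ of the ranks of $n$ observations with the following properties.*

(i) *$E_PT\ge cq(P)-Cb$ for every $P$, and $E_PT\le Cb$ if $q(P)=0$.*

(ii) *For each fixed $B$, if $\sup_S|D_P|\le2B(\Lambda/n)^{1/2}$, then $E_PT^2\le C_BK\{rq(P)+r^2\}$.*

### B.1. The test

All our statistics depend only on ranks, so we may assume that the margins are uniform. In one stratum, let $F_n$ be the joint empirical distribution function, with margins $F_{n,1},F_{n,2}$. Put

$$
\widetilde D(u,v)=n^{-1}\sum_i\mathbf 1\{F_{n,1}(Y_{i1})\le u,\ F_{n,2}(Y_{i2})\le v\}-uv.
$$

If $\epsilon=\sup|F_n-C_P|$, the average above lies between $F_n(u-\epsilon,v-\epsilon)$ and $F_n(u+\epsilon,v+\epsilon)$. Hence $\sup|\widetilde D-D_P|\le3\epsilon$. The inequality of [8] states that $\operatorname{pr}(\epsilon>x)\le Ce^{-cnx^2}$ for all $x>0$, with absolute constants. So, for a suitable $B=B(\alpha)$, all $K$ strata satisfy $\sup|\widetilde D_z-D_{P_z}|\le B(\Lambda/n)^{1/2}$ with probability at least $1-\alpha/4$.

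Reject $H_0$ if

$$
\max_z\sup_S|\widetilde D_z|>B(\Lambda/n)^{1/2}\qquad\text{or}\qquad\bar T=K^{-1}\sum_zT_z>C_1r.
$$

The first event has probability at most $\alpha/4$ under $H_0$. It has probability at least $1-\alpha/4$ if some stratum violates the condition in Proposition 1(ii). If no stratum violates it, as is the case under $H_0$, then $\operatorname{var}(\bar T)\lesssim r\bar q+r^2$.

By Proposition 1(i) and Chebyshev's inequality, a large $C_1$ makes the null probability of the second event at most $\alpha/4$. Now suppose that no stratum violates the condition and $\bar q\ge C_2r$ with $C_2$ large. Then $E\bar T-C_1r\gtrsim\bar q$, and the second event fails with probability at most $C(r\bar q+r^2)/\bar q^2\le\alpha/2$. The total error is at most $\alpha$. It remains to prove Proposition 1.

### B.2. Polynomial weights

Set

$$
m=\lfloor n/7\rfloor,\quad J=\max\{1,\lfloor\kappa L\rfloor\},\quad R=20\sqrt{J/m},\quad h=4R/J,\quad\eta=2R/J^2.
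$$

These $h$ and $\eta$ again satisfy (A.2). Choose $\kappa$ small and $n_0$ large so that $32J\le m$, $R\le1$ and $e^{600J}\lesssim K^{1/4}$. If both sets of levels are intervals, also require $2R$ to be less than their lengths. Put $G(t)=\min(1,t^{-4})$.

**Lemma 3.** *There is a polynomial $g$ of degree $16J$, nonnegative on $\mathbb R$, such that*

$$
g(t)\ge(2/\pi)^8\quad(t\ge-1),\qquad g(-t)\le G(t)\quad(0\le t\le16J^2),\qquad|g(\xi)|\le e^{16\sqrt{|\xi|}}\quad(\xi\in\mathbb C).
$$

*Proof.* Let $d=4J+1$ and $g=g_0^8$, where

$$
g_0(t)=\prod_{j=1}^{2J}\Big\{1+\frac{t}{d^2\sin^2(j\pi/d)}\Big\}.
$$

The identity $g_0(-d^2\sin^2x)=\sin(dx)/(d\sin x)$ gives the second bound. Since $d\sin(j\pi/d)\ge2j$, the other two follow from

$$
\prod_{j\ge1}\Big(1-\frac1{4j^2}\Big)=\frac2\pi,\qquad\prod_{j\ge1}\Big(1+\frac{|\xi|}{4j^2}\Big)\le e^{\pi\sqrt{|\xi|}/2}.\qquad\square
$$

Split a stratum into seven blocks of size $m$. For a fixed $s=(u,v)\in[0,1]^2$, use the indicators $\mathbf 1(Y_1\le u)$ and $\mathbf 1(Y_2\le v)$ as follows.

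- In block 1, their means form a pilot estimate $\hat s$ of $s$.
- The first indicator is summed over block 2 and the second over block 3. This gives independent binomial counts $X_1,X_2$.
- In blocks 4 and 5, their unbiased sample covariances give estimates $\hat D_1,\hat D_2$ of $D_P(s)$. Each is a U-statistic of order two with kernel bounded by $1/2$, so its variance is at most $1/m$.

Let $(p_\theta)_{\theta\in[0,1]^2}$ be nonnegative polynomials of degree at most $32J$ in each variable. Obtain $\hat p$ from $p_{\hat s}$ by replacing each monomial $u^iv^j$ by

$$
\binom{X_1}{i}\binom{X_2}{j}\Big/\Big\{\binom mi\binom mj\Big\}.
$$

Then $E(\hat p\mid\hat s)=p_{\hat s}(s)$. Put $V(s)=\hat p\hat D_1\hat D_2$, $k(s)=Ep_{\hat s}(s)$ and $k_2(s)=E\hat p^2$.

Finally, let $U_1,\dots,U_m$ be the first coordinates in block 6, and $U_1',\dots,U_m'$ the second coordinates in block 7. Define

$$
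T[p]=m^{-2}\sum_{i,j}V(U_i,U_j').
$$

This uses only comparisons within each coordinate, so it is a rank statistic. Each $(U_i,U_j')$ is uniform on the square and independent of blocks 1–5. Therefore

$$
ET[p]=\int k(s)D_P^2(s)\,ds,\qquad EV^2(s)\le k_2(s)\{D_P^2(s)+1/m\}^2.\tag{B.1}
$$

**Lemma 4.** *Suppose that, for every $\theta$ and every $\xi\in\mathbb C^2$,*

$$
|p_\theta(\xi)|\le\exp\{33J(1+\|\xi-\theta\|/R)\}.\tag{B.2}
$$

*Fix $s$, and put $\Delta=\|\hat s-s\|$ and $\Gamma=\exp\{66J(2+\Delta/R)\}$. Then $p_{\hat s}(s)\le\Gamma$ and $E(\hat p^2\mid\hat s)\le\Gamma$. For every $x\ge0$,*

$$
E\{\Gamma\,\mathbf 1(\Delta>R,\ x\le R+\Delta)\}\le13e^{-200J-mx^2/8},\tag{B.3}
$$

$$
E\{\Gamma\,\mathbf 1(x\le R+\Delta)\}\le13e^{598J-mx^2/2}.\tag{B.4}
$$

*Proof.* The first bound is immediate. Expand $p_{\hat s}(\xi)=\sum a_{ij}(\xi_1-u)^i(\xi_2-v)^j$. Our substitution turns $(\xi_1-u)^i$ into the average, over subsets of block 2 of size $i$, of the product of the centered indicators. These averages are orthogonal, with second moments

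$$
\{u(1-u)\}^i\Big/\binom mi\le\{i/(4m)\}^i\le R^{2i}.
$$

The same holds independently in block 3. By Parseval's identity and (B.2),

$$
E(\hat p^2\mid\hat s)\le\sum a_{ij}^2R^{2i+2j}\le\sup_{\|\xi-s\|\le R}|p_{\hat s}(\xi)|^2\le\Gamma.
$$

Hoeffding's inequality gives $\operatorname{pr}(\Delta\ge y)\le4e^{-2my^2}$. Thus $Ee^{3m\Delta^2/2}\le13$, and

$$
E\{e^{m\Delta^2/2}\mathbf 1(\Delta\ge y)\}\le13e^{-my^2}\qquad(y\ge0).
$$

Since $mR^2=400J$, we have $\Gamma\le e^{m\Delta^2/2}$ when $\Delta>R$, and $\Gamma\le e^{198J+m\Delta^2/2}$ always. For (B.3), take $y=\max(R,x/2)$, so that $y^2\ge R^2/2+x^2/8$. For (B.4), take $y=(x-R)_+$, so that $y^2\ge x^2/2-R^2$. $\square$

### B.3. Proof of Proposition 1 for two intervals

In the square case take $p_\theta=1$ and $T=T[p]$. By (B.1) and Jensen's inequality, $ET=\int D_P^2\asymp q(P)$ and, under the condition in (ii), $ET^2\lesssim\Lambda q(P)/n+n^{-2}$. This suffices because $\Lambda/n\lesssim Kr$ and $n^{-2}\le Kr^2$.

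Otherwise, each side of $S$ that is not on the boundary of the unit square gives a constraint $\ell(s)\ge0$, where $\ell$ has the form $\pm(u-\tau)$ or $\pm(v-\tau)$. Let $\lambda(s)$ be the minimum of these at most four functions. For $s\in[0,1]^2$, the distance from $s$ to $S$ is $\delta(s)=\max\{-\lambda(s),0\}$. For any nonnegative function $\psi$,

$$
\int_{[0,1]^2}\psi\{\lambda(s)\}\,ds\le4\int_{\mathbb R}\psi.\tag{B.5}
$$

Set $p_\theta=0$ if $\lambda(\theta)<-R$. For the other $\theta$, call a constraint *active* if $\ell(\theta)\le R$. At most one constraint in each coordinate is active. Define

$$
p_\theta(s)=\begin{cases}
1,&\text{if none is active},\\[2pt]
g\{\ell(s)/\eta\},&\text{if only }\ell\text{ is active},\\[2pt]
\displaystyle\sum_{j=1}^Jg\{4xy-(x+y-j)^2\},&\text{if }\ell_1,\ell_2\text{ are active},
\end{cases}
$$

where $x=\ell_1(s)/h$ and $y=\ell_2(s)/h$. The arguments in the last line vanish on parabolas inscribed in the corner. Put $T=T[p]$.

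To check (B.2), write $M=1+\|\xi-\theta\|/R$. Active constraints satisfy $|\ell(\xi)|\le RM$. Every argument of $g$ therefore has modulus at most $4J^2M^2$, and Lemma 3 gives $|p_\theta(\xi)|\le Je^{32JM}\le e^{33JM}$.

*The mean under an alternative.* Let $s\in S$ and $\Delta\le R$. Then $\lambda(\hat s)\ge-R$, and each constraint active at $\hat s$ has $0\le\ell(s)\le2R$. If two are active, then $0\le x,y\le J/2$, so some $j\in\{1,\dots,J\}$ has $4xy-(x+y-j)^2\ge-1$. In every case $p_{\hat s}(s)\ge(2/\pi)^8$. Since $\operatorname{pr}(\Delta\le R)\ge1/2$, we have $k\ge c$ on $S$. Also $k\ge0$ everywhere, so $ET\ge cq(P)$.

*The mean under the null.* By (2.1), $ET\le4\int k\delta^2$. Let $s\notin S$, and first consider the event that $\Delta\le R$ and $p_{\hat s}\ne0$. Every constraint violated at $s$ is then active at $\hat s$, and every active constraint has $|\ell(s)|\le2R$.

If one constraint is active, $p_{\hat s}(s)\le G(\delta/\eta)$. By (B.5), the contribution to $\int k\delta^2$ is at most

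$$
4\int_0^\infty t^2G(t/\eta)\,dt\lesssim\eta^3.
$$

If two are active, assume by symmetry that $y\le x$. Then $y<0$, $\delta=h|y|$ and

$$
(x+y-j)^2-4xy=(x-y-j)^2+4j|y|\in[0,5J^2].
$$

There are at most four corners. By Lemma 3, their total contribution is at most a constant times

$$
h^4\sum_{j\ge1}\int_0^\infty\!\!\int_{\mathbb R}y^2G(a^2+4jy)\,da\,dy
=h^4\sum_{j\ge1}(4j)^{-3}\int_0^\infty\!\!\int_{\mathbb R}t^2G(a^2+t)\,da\,dt\lesssim h^4,
$$

because $\int G(a^2+t)\,da\lesssim(1+t)^{-7/2}$. This contribution is absent for a strip.

Now consider $\Delta>R$. Here $p_{\hat s}\ne0$ requires $\delta(s)\le R+\Delta$. By (B.3) and (B.5), the contribution is at most

$$
Ce^{-200J}\int_0^\infty t^2e^{-mt^2/8}\,dt\lesssim e^{-200J}m^{-3/2}\lesssim\eta^3.
$$

Hence $ET\lesssim b$ under the null, which proves (i).

*The second moment.* If $|\lambda(s)|>R+\Delta$, then $\hat p=\mathbf 1(s\in S)$. Thus (B.4) gives

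$$
k_2(s)\le\mathbf 1(s\in S)+13e^{598J-m\lambda^2(s)/2}.
$$

Under the condition in (ii), (2.1) gives $D_P^2(s)\lesssim\Lambda/n+\delta^2(s)$. Jensen's inequality, (B.1) and (B.5) now yield

$$
ET^2\le\int EV^2(s)\,ds\lesssim\frac{\Lambda q(P)}n+\frac1{n^2}+\frac{K^{1/4}\Lambda^2}{n^{5/2}}.
$$

The first two terms are bounded as in the square case. For the third, multiplying the first two summands of $r$ gives

$$
Kr^2\ge K^{1/2}n^{-5/2}\Lambda^{-9/2}\gtrsim K^{1/4}\Lambda^2n^{-5/2}.
$$

This proves (ii). $\square$

### B.4. Proof of Proposition 1 in the thin case

This argument uses nothing about $\nu$ except a bound on its total mass. For $s_0=(u_0,v_0)\in S$, take

$$
p_\theta(u,v)=\mathbf 1(\|\theta-s_0\|\le R)\;g\Big\{-\frac{(u-u_0)^2+(v-v_0)^2}{h^2}\Big\}.
$$

Condition (B.2) holds as in Section B.3. Let $T_{s_0}=h^{-2}T[p]$ and $T=\int T_{s_0}\,d\nu(s_0)$. Write $\delta=\|s-s_0\|$.

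If $\delta\le h/8$ and $\Delta\le R/2$, then $p_{\hat s}(s)\ge(2/\pi)^8$. Hence $k\ge c$ on the part of the unit square where $\delta\le h/8$, which has area at least $(h/8)^2$. On that set, $D_P^2(s)\ge D_P^2(s_0)/2-h^2/16$. Therefore

$$
ET_{s_0}\ge cD_P^2(s_0)-Ch^2.
$$

Next, $p_{\hat s}\ne0$ requires $\delta\le R+\Delta$. Using Lemma 3 when $\Delta\le R$, and (B.3) otherwise,

$$
k(s)\le G(\delta^2/h^2)+13e^{-200J-m\delta^2/8}.
$$

If $D_P(s_0)=0$, it follows that

$$
ET_{s_0}\le4h^{-2}\int k\delta^2\lesssim h^{-2}(h^4+e^{-200J}m^{-2})\lesssim h^2.
$$

Since $h^2\asymp b$, integrating over $s_0$ proves (i).

For (ii), we have $k_2(s)\le13e^{598J-m\delta^2/2}$ by (B.4), and $D_P^2(s)\lesssim\Lambda/m+\delta^2$. With $\varphi(x)=e^{-mx^2/16}$, (B.1) gives

$$
\{EV^2(s)\}^{1/2}\lesssim e^{299J}(\Lambda/m)\,\varphi(u-u_0)\,\varphi(v-v_0).
$$

Moreover,

$$
E\Big\{m^{-1}\sum_i\varphi(U_i-u_0)\Big\}^2\le\Big(\int\varphi\Big)^2+m^{-1}\int\varphi^2\lesssim m^{-1},
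$$

and the same holds independently for block 7. Minkowski's inequality, applied conditionally on blocks 6 and 7, now gives

$$
ET_{s_0}^2\lesssim h^{-4}e^{598J}\Lambda^2m^{-4}\lesssim e^{600J}\Lambda^2n^{-2}\lesssim K(n\Lambda)^{-2}\le Kr^2.
$$

Since $\nu$ is finite, $ET^2\lesssim Kr^2$. This completes the proofs of Proposition 1 and Theorem 1. $\square$

## APPENDIX C: PROOFS OF COROLLARY 1 AND THEOREMS 2 AND 3

*Proof of Corollary 1.* The pooled rate holds exactly when $b_{n,K}\lesssim1/(n\sqrt K)$. In the thin case this says $\sqrt K\lesssim L$, which holds exactly when $K$ is bounded.

For a strip it says $K\lesssim nL^9$. Since $L\le n$, this implies $\log K\lesssim\log n$, and hence $K\lesssim n\log^9n$. The converse is immediate for $K\le n$, and follows from $L\ge\log n$ for $K>n$. In this range $L\lesssim\log n$, so the additional corner term is of smaller order than the strip term. $\square$

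*Proof of Theorem 2.* Use the constructions of Section A.3 with $N=2n$, so that $h\asymp n^{-1}$ and $\eta\asymp n^{-2}$. By Lemma 1 the two mixtures coincide. A construction of size $\beta$ therefore gives $\gamma_n\ge\beta/2$.

For the upper bounds, use Proposition 1 with any $K\ge e^n$. As a rank statistic, $T$ is bounded. If $M_n(\Pi)=M_n(\Pi_0)$ and $\int q\,d\Pi_0=0$, then

$$
c\int q\,d\Pi-Cb\le\int E_PT\,d\Pi=\int E_PT\,d\Pi_0\le Cb.\tag{C.1}
$$

Thus $\gamma_n\lesssim b$, and $b$ has the stated order because $L=n$. $\square$

*Proof of Theorem 3.* For the lower bound, use the family (A.3) at $\tau$. Fix a constant $W\le\zeta$ such that $P_t$ is defined for $|t|\le2W$, and put $w_0=W$. Let $\epsilon>0$ solve

$$
(w+\epsilon)^2-w^2=W^2/(4n^2),
$$

so that $\epsilon\asymp1/\{n(1+nw)\}$. Take $a(x)=(\epsilon-|x-\tau|)_+$. Then $q(P_t)=0$ for $w+\epsilon\le|t|\le2W$. For $|t|=w$,

$$
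q(P_t)\gtrsim\epsilon^2\min(1,\epsilon/w)\asymp n^{-2}(1+nw)^{-4},
$$

where the minimum is one if $w=0$.

Draw $X$ from either prior of Lemma 2(i), with $N=n$ and with $W^2$ in place of $W$. Let $t=\pm\{(w+\epsilon)^2+X\}^{1/2}$, with an independent fair sign, so that $|t|\le2W$. The two laws of $t$ have equal moments up to order $2n$. They give the same cluster law, because $f_t^{\otimes n}$ is a polynomial in $t$ of degree at most $2n$. The first is supported on null shifts, and the second puts mass at least $1/2$ on $|t|=w$. This proves the lower bound.

For the upper bound, take $L=n$ in Section B.2, requiring only $32J\le m$ and $R\le1$. Then $J\asymp n$ uniformly in $w$. The mass of $\nu$ is uniformly bounded, so Section B.4 and (C.1) give $\gamma_n\lesssim n^{-2}$. This settles the case $nw\le1$.

If $nw>1$, take $p_\theta=p$ for every $\theta$, where

$$
p(u,v)=g\big[J^2\{w^2-(u-\tau)^2\}\big].
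$$

Since $p\ge c$ on $S$, (B.1) gives $ET[p]=\int pD_P^2\gtrsim wq(P)$. At distance $\delta>0$ from $S$, Lemma 3 gives $p\le G(J^2w\delta)$. Under the null, therefore,

$$
ET[p]\lesssim\int_0^\infty\delta^2G(J^2w\delta)\,d\delta\lesssim(n^2w)^{-3}.
$$

Comparing expectations as in (C.1) yields $\gamma_n\lesssim n^{-6}w^{-4}$. $\square$

## REFERENCES

[1] Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* **12** 3713–3735.

[2] Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* **32** 485–498.

[3] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[4] Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proc. 50th ACM Symposium on Theory of Computing*. arXiv:1711.11560.

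[5] Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* **61** 2835–2885.

[6] Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30** 498–527.

[7] Kang, G., Mao, J. and Ma, L. (2026). Multiscale Cochran–Mantel–Haenszel scanning for conditional dependency. arXiv:2604.19177.

[8] Kiefer, J. and Wolfowitz, J. (1958). On the deviations of the empiric distribution function of vector chance variables. *Trans. Amer. Math. Soc.* **87** 173–186.

[9] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[10] Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49** 2151–2177.

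[11] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

[12] Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

[13] Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. 36th International Conference on Machine Learning*.

[14] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

[15] Zhu, L., Zhang, Y. and Xu, K. (2018). Measuring and testing for interval quantile dependence. *Ann. Statist.* **46** 2683–2710.
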